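# On product-form approximations to the Pitman–Yor partition with spike and slab base measure

Claude

*Autonomous unpublished manuscript*

## Summary

A Pitman–Yor process with diffuse base measure has partition probabilities that factorize over clusters. An atom in the base measure replaces this product by a sum involving generalized factorial coefficients. We determine how much accuracy must be given up to recover a product. For a positive discount $\sigma$, one spike with weight $\zeta$ bounded away from one, and every sufficiently large sample size $n$, the total variation distance from the partition law to the class of all product-form laws is of exact order $\min(\zeta^{1/2},\zeta^2n^{3\sigma/2})$. This order is attained by ignoring the spike. Thus no Gibbs-type partition, and no product partition model with cohesions depending on cluster size, does better by more than a constant factor. When the total spike mass is small and $n$ is large, ignoring the spikes is also optimal for any number of equal spikes and for any fixed sequence of spike weights. For the Dirichlet process, in contrast, we construct a product formula that can be better by an unbounded factor. We also find the exact order of the error caused by ignoring the spikes, for every base measure and every $n\geqslant2$.

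*Some key words*: Bayesian nonparametric inference; Gibbs-type prior; Lower bound; Pitman–Yor process; Product partition model; Spike and slab base measure.

## 1. Introduction

Many tractable models for clustering give a partition of $n$ items into $k$ groups, of sizes $n_1,\ldots,n_k$, a probability
$$V_k\prod_{j=1}^kW(n_j).\tag{1}$$
Examples are Gibbs-type priors with diffuse base measure (Gnedin & Pitman, 2006; De Blasi et al., 2015) and the product partition models of Hartigan (1990) with size-dependent cohesions. The Pitman–Yor process (Pitman & Yor, 1997) is the best known case. Canale et al. (2017) added a spike to its base measure and derived the resulting partition law. Their formula is computable, but it sums over the cluster that might sit at the spike and over the latent subdivisions of that cluster. One may wonder whether a well-chosen pair $(V,W)$ would capture the effect of the spike while keeping the simplicity of (1).

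Later work has extended the exact theory. Canale et al. (2023) treat normalized random measures with a spike. Bassetti & Ladelli (2020, 2021) allow a general base measure, describe the observed partition as a coagulation of a latent one, and study the growth of the number of clusters. Lijoi et al. (2020) analyse the Pitman–Yor multinomial process, whose base measure consists of finitely many equal atoms.

The closest negative results concern exact equality. Gnedin & Pitman (2006) characterize the laws (1) that are consistent in $n$ with a common $W$, and Rigon et al. (2020) show that the spiked Pitman–Yor process is not an enriched Pitman–Yor process outside the Dirichlet case. Total variation bounds are available for the finite symmetric approximation of the Dirichlet process (Ishwaran & Zarepour, 2002; Nguyen et al., 2024), but they compare two specified models. We know of no earlier lower bound against the whole class (1).

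The present paper gives such a bound, with $V$ and $W$ free to depend on the sample size and on all parameters. We first find the exact order of the error made by treating an arbitrary base measure as diffuse. For positive discount we then bound the error of every product formula from below. For large $n$, the two orders agree in the model of Canale et al. (2017) when the spike weight is bounded away from one, and in several models with many spikes of small total mass. The obstruction is the random diversity of the Pitman–Yor process: the typical size of a spike cluster varies with the number of clusters, whereas $W$ cannot. The Dirichlet process has no such random scale, and for it we construct a better product formula.

## 2. Some preliminaries on product-form partitions

Let $\tilde P\sim\mathrm{PY}(\sigma,\theta;P_0)$, with $\sigma\in[0,1)$, $\theta>-\sigma$ and
$$P_0=\sum_{i\geqslant1}\zeta_i\delta_{x_i}+\zeta_0P^*.$$
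Here $P^*$ is diffuse, the $x_i$ are distinct, $\zeta_1\geqslant\zeta_2\geqslant\cdots\geqslant0$ and $\zeta_0=1-\sum_{i\geqslant1}\zeta_i\geqslant0$. Sums over $i$ will exclude $i=0$. The ties in a sample of size $n\geqslant2$ from $\tilde P$ define a partition of $[n]=\{1,\ldots,n\}$, whose law we denote by $\Pi_n$. The partition does not record which clusters are at spikes. If $\zeta_0=1$, its law is $\Phi_n$, which is (1) with
$$V_k=\frac{\prod_{r=1}^{k-1}(\theta+r\sigma)}{(\theta+1)_{n-1}},\qquad W(j)=(1-\sigma)_{j-1},$$
where $(a)_j$ is the rising factorial. In general $\Pi_n$ is obtained by drawing a partition from $\Phi_n$, giving its blocks independent labels from $P_0$, and merging blocks with equal labels. We call the blocks before merging *tables*.

Let $\mathscr G_n$ be the set of all laws on partitions of $[n]$ of the form (1), with arbitrary $V,W\geqslant0$. Write $d$ for total variation distance, $h^2(P,Q)=\sum(P^{1/2}-Q^{1/2})^2$ and $\chi^2(Q,P)=\sum(Q-P)^2/P$. The quantity of interest is
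$$e_n=\inf_{G\in\mathscr G_n}d(\Pi_n,G).$$
Clearly $e_n\leqslant d(\Pi_n,\Phi_n)$.

The number of tables is of order $\kappa$, where $\kappa=n^\sigma-1$ if $\sigma>0$ and $\kappa=\log n$ if $\sigma=0$. We call spike $i$ *heavy* if $\kappa\zeta_i>1$, and *light* otherwise. Define
$$y_i=\min(1,\kappa\zeta_i),\qquad \tau_n=\sum_i\zeta_iy_i,\qquad A_n=\sum_{\rm heavy}i\zeta_i,\qquad B_n=\kappa^{3/2}\sum_{\rm light}\zeta_i^2,$$
and
$$\Delta_n=\begin{cases}A_n^{1/2}+B_n,&\sigma>0,\\ \kappa^{1/2}\tau_n,&\sigma=0.\end{cases}$$
The number $\tau_n$ measures the spike mass visited by the sample, and is at most $1-\zeta_0$.

Unless stated otherwise, the positive constants $c,C,n_0,\tau_*$, and those implied by $\lesssim$ and $\asymp$, depend only on $(\sigma,\theta)$. In particular, they do not depend on $P_0$.

## 3. Distance from product form

The first result gives the cost of using the diffuse formula when the base measure has atoms.

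**Theorem 1.** *For every $\sigma\in[0,1)$, every $P_0$ and every $n\geqslant2$,*
$$c\min(1,\Delta_n)\leqslant d(\Pi_n,\Phi_n)\leqslant h(\Pi_n,\Phi_n)\leqslant C\Delta_n.$$

To compare $\Pi_n$ with all of $\mathscr G_n$, introduce
$$\psi(u)=\zeta_0u+\sum_i(1-e^{-\zeta_iu}),\qquad b(u)=2-\frac{\psi(2u)}{\psi(u)},\qquad \Omega_n^2=\min_{\beta\in\mathbb R}\int_0^\kappa\{b(u)-\beta\}^2\,\mathrm du.$$
Thus $\psi(u)$ is the expected number of distinct values in a sample from $P_0$ whose size is Poisson with mean $u$. The function $b$ would be constant if $\psi$ were a power, so $\Omega_n$ measures departure from power-law growth. The centring by $\beta$ is natural in view of the coagulation identity of Pitman (1999), in which suitable random weights with power-law decay merely lower the discount.

**Theorem 2.** *If $\sigma\in(0,1)$, then for every $P_0$ and every $n\geqslant n_0$,*
$$e_n\geqslant c\min(1,\Omega_n)-C\tau_n.$$

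In the following cases the two theorems match, so that ignoring the spikes is optimal in $\mathscr G_n$ up to a constant factor.

**Corollary 1.** *Let $\sigma\in(0,1)$. There exist $\tau_*$ and $n_0$ with the following properties.*

(i) *Suppose that $P_0$ has $H$ spikes, each of weight $\zeta/H$. If $n\geqslant n_0$ and $\tau_n\leqslant\tau_*$, the latter being true whenever $\zeta\leqslant\tau_*$, then*
$$e_n\asymp d(\Pi_n,\Phi_n)\asymp\min\{1,(H\zeta)^{1/2},\zeta^2n^{3\sigma/2}/H\}.$$

(ii) *Suppose that $\sum_i\zeta_i\leqslant\tau_*$. For all $n$ beyond a threshold depending on $P_0$,*
$$e_n\asymp d(\Pi_n,\Phi_n)\asymp\min\Big\{1,\Big(\sum_ii\zeta_i\Big)^{1/2}\Big\}.$$

For a single spike the smallness condition can be removed.

**Theorem 3.** *Let $\sigma\in(0,1)$, $\epsilon\in(0,1)$ and $P_0=\zeta\delta_{x_1}+(1-\zeta)P^*$. For $0\leqslant\zeta\leqslant1-\epsilon$ and $n\geqslant n_0$,*
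$$e_n\asymp d(\Pi_n,\Phi_n)\asymp\min(\zeta^{1/2},\zeta^2n^{3\sigma/2}),$$
*where $n_0$ and the implied constants depend only on $(\sigma,\theta,\epsilon)$.*

Neither restriction can be dropped, since $e_n=0$ if $\zeta=1$ or $n\leqslant3$. The positivity of $\sigma$ is also essential to the optimality of $\Phi_n$, as the next construction shows.

**Proposition 1.** *Let $\sigma=0$, and let $G_n$ be the law (1) with $V_k$ constant and*
$$W(j)=\theta\zeta_0(j-1)!+\sum_in^{-\theta\zeta_i}(\theta\zeta_i)_j.$$
*Then $d(\Pi_n,G_n)\leqslant C\tau_n$ for every $P_0$ and every $n\geqslant2$.*

## 4. Illustration

### 4·1. One spike

Fix $0<\zeta\leqslant1-\epsilon$ and let $n$ be large. For the Dirichlet process, the diffuse formula has error of order $\min\{1,\zeta(\log n)^{1/2}\}$. Changing the cohesion reduces this to $O(\zeta)$, uniformly in $n$. For any positive discount, the diffuse formula has error of order $\zeta^{1/2}$, and so does the best product formula. A small spike therefore moves the Pitman–Yor partition much further from product form than it moves the Dirichlet partition.

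### 4·2. Many spikes

Take total spike mass $\zeta=(\log n)^{-1/4}$, shared equally among $H=\lceil1/\zeta\rceil$ spikes. By Theorem 1, the error of the diffuse formula stays bounded away from zero for every $\sigma\in[0,1)$. If $\sigma=0$, Proposition 1 gives a product formula whose error tends to zero. If $\sigma>0$, Corollary 1 shows that no such formula exists, although the total spike mass vanishes.

The choice $\zeta=1$ in Corollary 1(i) gives the partition of the Pitman–Yor multinomial process. For $n\geqslant n_0$ and $H\geqslant n^\sigma/\tau_*$, its distance from $\mathscr G_n$ is of order $\min(1,n^{3\sigma/2}/H)$. Its Dirichlet counterpart belongs to $\mathscr G_n$.

We have not determined the order of $e_n$ for every base measure. For example, with several spikes and $\tau_n$ not small, the bound in Theorem 2 may be vacuous. The class $\mathscr G_n$ is closed under mixing over $V$, but mixtures over $W$ are not covered by our lower bounds.

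## Appendix

### Auxiliary results

We drop the subscript $n$ from $\tau,A,B,\Delta,\Omega$. For Theorems 1 and 2 and Proposition 1 it suffices to consider finitely many spikes. Indeed, if the spikes beyond the $m$th are moved into the slab, all quantities in these statements converge as $m\to\infty$ with $n$ fixed. Since $\kappa\gtrsim1$, we have $\zeta_i\lesssim y_i$ and $\sum_i\zeta_i^2\lesssim\tau$.

We use a size-biased version of the compound Poisson representation of $\Phi_n$; see Pitman (2006) and Dolera & Favaro (2021). Put $z=1-1/n$. If $\sigma>0$, let
$$s_j=\sigma(1-\sigma)_{j-1}/j!\asymp j^{-1-\sigma},\qquad w_j=n^\sigma s_jz^j,\qquad\gamma\sim\mathrm{Ga}(\theta/\sigma+1,1).$$
If $\sigma=0$, let $w_j=z^j/j$ and $\gamma=\theta$. In both cases $\sum_{j\geqslant1}w_j=\kappa$.

Given $\gamma=g$, let $M=(M_j)_{j\geqslant1}$ have law $\mathrm{Po}(gw)$, meaning that its entries are independent Poisson variables with means $gw_j$. Independently, let $J$ have law
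$$\rho_j=n^{\sigma-1}(1-\sigma)_{j-1}z^{j-1}/(j-1)!\ \propto\ jw_j.$$
Write $|M|=\sum_jjM_j$ and $N=J+|M|$. With $k=\sum_lm_l$, integration over $\gamma$ gives
$$\mathrm{pr}(J=j,M=m)=\frac{z^{j+|m|-1}}{n^{\theta+1}}\prod_{r=1}^k(\theta+r\sigma)\,\frac{(1-\sigma)_{j-1}}{(j-1)!}\prod_l\frac{\{(1-\sigma)_{l-1}/l!\}^{m_l}}{m_l!}.$$
Comparison with the formula for $\Phi_l$ shows that
$$\mathrm{pr}(N=l)=n^{-\theta-1}(\theta+1)_{l-1}z^{l-1}/(l-1)!.$$
It also shows that, given $N=l$, the pair $(J,M)$ is distributed as the size of the table containing 1 and the size counts of the other tables under $\Phi_l$. In particular, $\mathrm{pr}(N=n)\asymp1/n$ and $\mathrm{pr}(N\geqslant n)\gtrsim1$.

Now label the tables and condition on $\gamma=g$. Let $N_i$ be the total size of the tables labelled $x_i$, excluding the one containing 1. The $N_i$ are independent compound Poisson variables, with $\mathrm{pr}(N_i\geqslant1)=1-e^{-g\kappa\zeta_i}$. For $j\geqslant1$ define
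$$q_i(j)=\mathrm{pr}(N_i=j),\qquad f_i(j)=\frac{q_i(j)}{g\zeta_iw_j},\qquad F_g(j)=\zeta_0+\sum_i\zeta_if_i(j).$$
Let $Q$ be the law of the counts obtained from $\mathrm{Po}(g\zeta_0w)$ by adding one block of size $N_i$ for each $N_i\geqslant1$. Its mean is $gwF_g$. Let $Q_{-i}$ be the same law with spike $i$ omitted.

Differentiating the generating function of $N_i$ gives $jq_i(j)=g\zeta_i\sum_llw_l\,\mathrm{pr}(N_i=j-l)$. Hence $\mathrm{pr}(J+N_i=j)=\rho_jf_i(j)$. After merging, the size of the cluster containing 1 and the counts of the other clusters therefore have conditional law
$$\rho_j\Big\{\zeta_0Q(m)+\sum_i\zeta_if_i(j)Q_{-i}(m)\Big\}.\tag{A1}$$
By exchangeability, this pair is sufficient for the partition.

**Lemma A1.** *Put $\Lambda=(1+g)e^{g\zeta_1}$. If $\sigma>0$, then, uniformly in $i$ and $j$,*
$$f_i(j)\lesssim e^{g\zeta_1},\qquad|f_i(j)-1|\lesssim\Lambda y_i,$$
*and $|\partial f_i(j)/\partial g|\lesssim y_i$ for $1/2\leqslant g\leqslant20$. If $\sigma=0$ and $\theta\zeta_1\leqslant1$, then $-Cy_i\leqslant f_i(j)-1\leqslant C\zeta_ij/n$. In both cases,*
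$$\sum_i\zeta_i\sum_jq_i(j)f_i(j)\lesssim\Lambda\tau.\tag{A2}$$

*Proof.* Let $\sigma>0$ and $t=n^\sigma g\zeta_i$. The generating function of $N_i$ is $\exp\{g\zeta_i-t(1-zx)^\sigma\}$. Thus $f_i(j)=e^{g\zeta_i}\varphi_t(j)$, where
$$\varphi_t(j)=\frac{[x^j]\exp\{-t(1-x)^\sigma\}}{ts_j}$$
and $[x^j]$ extracts the coefficient of $x^j$. We claim that
$$|\varphi_t(j)-1|+|t\,\partial_t\varphi_t(j)|\lesssim\min(1,t).\tag{A3}$$
Put $\omega=t(1-x)^\sigma$. The two expressions inside the absolute values equal $[x^j]\mathcal H(\omega)/(ts_j)$, with $\mathcal H(\omega)=e^{-\omega}-1+\omega$ and $\mathcal H(\omega)=1-(1+\omega)e^{-\omega}$, respectively.

For $|x|<1$ we have $|\arg\omega|\leqslant\pi\sigma/2$, so $|\mathcal H'(\omega)|+|\omega\mathcal H''(\omega)|\lesssim\min(1,t)$. This settles $j=1$. It also bounds the second derivative of $\mathcal H(\omega)$ in $x$ by $Ct\min(1,t)|1-x|^{\sigma-2}$. For $j\geqslant2$, Cauchy's formula on $|x|=1-1/j$ gives
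$$j(j-1)\,|[x^j]\mathcal H(\omega)|\lesssim t\min(1,t)j^{1-\sigma}.$$
This proves (A3), and the three bounds on $f_i$ follow. Since $\sum_jq_i(j)\leqslant(1+g)y_i$, so does (A2).

If $\sigma=0$, put $t=\theta\zeta_i$. Then $q_i(j)=n^{-t}(t)_jz^j/j!$ and
$$n^{-t}\leqslant f_i(j)=n^{-t}\prod_{r<j}(1+t/r)\leqslant(ej/n)^t\leqslant1+etj/n.$$
For (A2), use also $E(N_i)\leqslant tn$. $\square$

The next lemma is a multivariate form of the Charlier–Parseval argument of Zacharovas & Hwang (2010). Related total variation bounds are due to Roos (1999).

**Lemma A2.** *Let $Q$ be obtained from $\mathrm{Po}(\lambda)$ by making finitely many independent additions, the $i$th adding a block of size $j$ with probability $q_i(j)$ and nothing otherwise. For a positive summable sequence $\mu$, write $\|x\|_\mu^2=\sum_jx_j^2/\mu_j$ and*
$$\delta=\lambda+\sum_iq_i-\mu,\qquad\varepsilon=\|\delta\|_\mu+\sum_i\|q_i\|_\mu^2.$$
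*If $\varepsilon\leqslant1/8$, then $\chi\{Q,\mathrm{Po}(\mu)\}\lesssim\varepsilon$. Hence $d\{Q,\mathrm{Po}(\mu)\}\lesssim\varepsilon$ without restriction.*

*Proof.* By martingale convergence it suffices to treat finitely many coordinates, in which case the likelihood ratio is square integrable. Define
$$\mathcal F(x)=e^{-\mu\cdot x}E_Q\prod_j(1+x_j)^{M_j}=e^{\delta\cdot x}\prod_i(1+q_i\cdot x)e^{-q_i\cdot x}.$$
In multi-index notation, Parseval's identity for Charlier polynomials gives
$$\chi^2=\sum_{k\ne0}([x^k]\mathcal F)^2k!/\mu^k=E|\mathcal F(X)-1|^2,$$
where the $X_j$ are independent circular complex Gaussian variables with $E|X_j|^2=1/\mu_j$. Since
$$|(1+y)e^{-y}-1|\leqslant|y|^2e^{|y|}/2\leqslant e^{|y|^2}-1,$$
we have $|\mathcal F(X)-1|\leqslant e^{|\delta\cdot X|+U}-1$, with $U=\sum_i|q_i\cdot X|^2$.

Each $|q_i\cdot X|^2$ is exponential with mean $\|q_i\|_\mu^2$. By Jensen's inequality, $U$ is smaller in convex order than an exponential variable with the same mean. Hence $\|e^U-1\|_4\lesssim\varepsilon$. Also $\|e^{|\delta\cdot X|}-1\|_4\lesssim\varepsilon$, and Hölder's inequality completes the proof. $\square$

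### Proof of Theorem 1

*Upper bound.* We may assume that $\Delta$ is small. Then $\tau\lesssim\Delta$, and we may suppose that $\tau\leqslant1/2$, $\zeta_1\leqslant1/12$ and $\theta\zeta_1\leqslant1$. Put $a=1-\sum_{\rm heavy}\zeta_i$ if $\sigma>0$, and $a=1$ if $\sigma=0$. We apply Lemma A2 with $\mu=agw$. By (A2), $\sum_i\|q_i\|_\mu^2\lesssim\Lambda\tau$.

If $\sigma>0$, then
$$\delta=\sum_{\rm heavy}q_i+gw\sum_{\rm light}\zeta_i(f_i-1).$$
The inner product of $q_i$ and $q_l$ equals $a^{-1}\zeta_l\sum_jq_i(j)f_l(j)$. By symmetry it is at most $C\Lambda\min(\zeta_i,\zeta_l)$. The first sum thus has squared norm at most $C\Lambda A$, while the second has norm at most $Cg^{1/2}\Lambda B$. If $\sigma=0$, then
$$\|\delta\|_\mu^2\lesssim\tau^2\sum_jw_j(1+j/n)^2\lesssim\kappa\tau^2.$$
In both cases $\varepsilon\lesssim\Lambda^2\Delta$.

Let $L$ and $L_{-i}$ be the densities of $Q$ and $Q_{-i}$ relative to $\mathrm{Po}(\mu)$. The density of (A1) relative to $\rho\otimes\mathrm{Po}(\mu)$, minus one, is
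$$\zeta_0(L-1)+\sum_i\zeta_if_i(j)(L_{-i}-1)+F_g(j)-1.$$
If $\varepsilon+\varepsilon^{1/2}\leqslant1/8$, the two lemmas bound its $L^2$ norm by
$$C\Lambda\Big(\varepsilon+\sum_i\zeta_i\|q_i\|_\mu+\tau\Big)\lesssim\Lambda(\varepsilon+\tau).$$
Otherwise the Hellinger distance is at most $2^{1/2}\lesssim\varepsilon$. The conditional Hellinger distance is therefore always at most $C\Lambda^3\Delta$.

Since $E(\Lambda^6)\lesssim1$, mixing over $\gamma$ leaves a distance at most $C\Delta$. For $\sigma>0$, the laws of $a\gamma$ and $\gamma$ have Hellinger affinity $\{2a^{1/2}/(1+a)\}^{\theta/\sigma+1}$, so replacing $a$ by one costs at most $C(1-a)\lesssim\Delta$. Finally, $N$ has the same law in both models, and $h(\Pi_l,\Phi_l)$ is nondecreasing in $l$. Thus
$$\mathrm{pr}(N\geqslant n)\,h^2(\Pi_n,\Phi_n)\leqslant\sum_l\mathrm{pr}(N=l)\,h^2(\Pi_l,\Phi_l)\lesssim\Delta^2.$$

*Reduction of the lower bound.* Let $\Delta>0$. We shall find a statistic $S$ with mean zero and bounded fourth moment under $\Phi_n$. On the space carrying the labelled tables, it will satisfy
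$$S=Y+Z,\qquad E(Z)=0,\qquad\|Z\|_4\lesssim1,\qquad\|Y\|_4\lesssim\Delta,\qquad Y\geqslant\Delta\xi,\tag{A4}$$
where $\xi>0$ has a law depending only on $(\sigma,\theta)$.

This suffices. Choose $x>0$ with $\mathrm{pr}(\xi>2x)\geqslant3/4$. If $\Delta$ exceeds a large constant, the event $\{S>x\Delta\}$ shows that $d(\Pi_n,\Phi_n)\geqslant1/3$. Otherwise $S$ has bounded fourth moment under both laws. Splitting at $|S|=t$ and applying the Cauchy–Schwarz inequality gives
$$\Delta\lesssim\sum S\,(\Pi_n-\Phi_n)\leqslant2t\,d(\Pi_n,\Phi_n)+Ch(\Pi_n,\Phi_n)/t.$$
By the upper bound, the last term can be absorbed on the left when $t$ is a large constant.

Let $T_l$ and $K_l$ be the numbers of tables and clusters among the first $l$ observations. The expected number of distinct values among $t$ labels is
$$m(t)=\zeta_0t+\sum_i\{1-(1-\zeta_i)^t\}.$$

*The case $\sigma=0$.* Take $S=\kappa^{-1/2}\{E(T_n)-K_n\}$ and $Y=E(S)$. The variable $T_n-1$ is a sum of independent Bernoulli variables, with mean of order $\kappa$. Also,
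$$t-m(t)\asymp\sum_i\zeta_i(t-1)\min\{1,(t-1)\zeta_i\}.$$
Second moments and the Paley–Zygmund inequality give $Y\asymp\kappa^{1/2}\tau=\Delta$. Changing one label changes $K_n$ by at most one, so $\|K_n-m(T_n)\|_4\lesssim\kappa^{1/2}$. Since $m$ is 1-Lipschitz, $\|m(T_n)-Em(T_n)\|_4\lesssim\kappa^{1/2}$. These bounds also hold without spikes, and (A4) follows.

*The case $\sigma>0$.* Put
$$R(u)=\sum_i\min(1,u\zeta_i)^2,\qquad I(v)=\int_0^vR(u)^2u^{-2}\,\mathrm du.$$
Separate $R$ into its heavy and light parts. The light part alone gives $B^2/3$ in $I(\kappa)$. An ordered pair of heavy spikes gives between $\min(\zeta_i,\zeta_l)/3$ and $2\min(\zeta_i,\zeta_l)$. Hence
$$I(\kappa)\asymp\Delta^2,\qquad\text{and likewise}\qquad I(\infty)\asymp\sum_ii\zeta_i.\tag{A5}$$
The function $R$ is nondecreasing and $R(u)/u^2$ is nonincreasing. Thus $I(tv)\leqslant t^3I(v)$ for $t\geqslant1$, and $R(v)^2/v\leqslant3I(v)$. For $a_l=R(l^\sigma)/l^\sigma$ it follows that
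$$\sum_{l<n}a_l^2l^{\sigma-1}\asymp\Delta^2,\qquad\max_{l<n}a_l\lesssim\Delta.\tag{A6}$$
Define
$$S=\frac1\Delta\sum_{l=1}^{n-1}a_l\Big\{\frac{\theta+\sigma K_l}{\theta+l}-(K_{l+1}-K_l)\Big\}.$$

The indicator $U_{l+1}=T_{l+1}-T_l$ has conditional mean $p_l=(\theta+\sigma T_l)/(\theta+l)$; set $U_1=1$. Moreover, $T_l/l^\sigma$ converges almost surely and in every $L^p$ to a positive limit (Pitman, 2006, Theorem 3.8). Put
$$D(t)=m(t+1)-m(t)\in[0,1],\qquad r(t)=\theta+\sigma m(t)-(\theta+\sigma t)D(t).$$
Then $S=Y+Z_1+Z_2$, where
$$Y=\frac1\Delta\sum_{l<n}\frac{a_lr(T_l)}{\theta+l},\qquad Z_1=\frac1\Delta\sum_{l<n}a_lD(T_l)(p_l-U_{l+1}),\qquad Z_2=S-E(S\mid T_1,\ldots,T_n).$$

If $b_i$ is binomial with parameters $(t,\zeta_i)$ and $t\geqslant1$, direct expansion gives
$$r(t)=\sum_i\{(\theta+\sigma)\zeta_i\,\mathrm{pr}(b_i\geqslant1)+\sigma(1-\zeta_i)\,\mathrm{pr}(b_i\geqslant2)\}\asymp R(t).$$
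For the lower estimate, use the first term when $t=1$ or $\zeta_i\geqslant1/2$, and the second otherwise. The ratio $R(T_l)/R(l^\sigma)$ lies between $\min(1,T_l/l^\sigma)^2$ and $\max(1,T_l/l^\sigma)^2$. So (A6) gives the conditions on $Y$ in (A4), with $\xi=c(\inf_lT_l/l^\sigma)^2$.

For nonnegative $c_l$, subtracting conditional means shows that
$$\Big\|\sum_lc_lU_l\Big\|_2\lesssim\sum_lc_ll^{\sigma-1}+\Big(\sum_lc_l^2l^{\sigma-1}\Big)^{1/2}.\tag{A7}$$
Burkholder's inequality, (A6), (A7) and $\|p_l\|_2\lesssim l^{\sigma-1}$ now give $\|Z_1\|_4\lesssim1$. Under $\Phi_n$, the statistic $S$ is the same martingale with $D=1$, so it has the required properties under that law.

It remains to bound $Z_2$. Put $a_0=0$ and
$$\beta(l)=\sigma\sum_{j=l}^{n-1}\frac{a_j}{\theta+j}-a_{l-1}.$$
The Cauchy–Schwarz inequality gives
$$\Big(\sum_{l\leqslant j<n}a_j/j\Big)^2\lesssim l^{-\sigma/2}\sum_{l\leqslant j<n}a_j^2j^{\sigma/2-1}.$$
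Consequently $\max_l|\beta(l)|\lesssim\Delta$ and $\sum_{l\leqslant n}\beta(l)^2l^{\sigma-1}\lesssim\Delta^2$.

Condition on $T_1,\ldots,T_n$. Let $\beta_t$ be the value of $\beta$ at the opening time of table $t$, with $\beta_t=0$ for $t>T_n$. Up to an additive constant, $\Delta S$ is the sum of $\beta_t$ over the tables whose label is new. Reveal the labels in order. After $t$ labels, an unseen spike $i$ has expected future contribution
$$\sum_{j\geqslant1}\beta_{t+j}\zeta_i(1-\zeta_i)^{j-1}.$$
Its modulus is at most $\beta_t^*=\sup_jj^{-1}\sum_{l=1}^j|\beta_{t+l}|$. The $t$th Doob martingale difference of $\Delta S$ is therefore bounded by $2(|\beta_t|+\beta_t^*)$. Azuma's inequality and the discrete Hardy–Littlewood maximal inequality, followed by (A7), yield
$$\Delta^4E(Z_2^4)\lesssim E\Big\{\sum_{l\leqslant n}\beta(l)^2U_l\Big\}^2\lesssim\Delta^4.$$
This proves (A4). $\square$

### Proof of Theorem 2

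We may assume that $\tau>0$ is below a small constant and that $\Omega/\tau$ exceeds a large constant, since otherwise the assertion is trivial for suitable $C$. Then $1/2\leqslant\psi'\leqslant1$ on $[0,20\kappa]$, $1/2\leqslant F_g\leqslant2$ for $g\leqslant20$, and $E(\Lambda)\lesssim1$. Let $\pi_g$ be the probability law proportional to $wF_g$.

*Step 1: a product formula whose cohesion depends on $k$.* Encode a partition by the number $k$ of clusters not containing 1 and their sizes $\boldsymbol j=(j_1,\ldots,j_k)$, listed in uniformly random order. Write $|\boldsymbol j|$ for their sum. Restrict attention to $\kappa\leqslant k\leqslant4\kappa$ and $|\boldsymbol j|\leqslant n/2$.

Conditioning (A1) on $N=n$ multiplies the expression in braces by $u(|\boldsymbol j|)$, where
$$u(m)=\rho_{n-m}/\mathrm{pr}(N=n)\asymp1\qquad(m\leqslant n/2).$$
Replacing the expression in braces by $Q$ has $\ell^1$ cost at most
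$$\sum_i\zeta_i\Big\{\sup_j|f_i(j)-1|+2\,\mathrm{pr}(N_i\geqslant1)\Big\}\lesssim\Lambda\tau.$$
Replacing $Q$ by $\mathrm{Po}(gwF_g)$ also costs at most $C\Lambda\tau$. Indeed, if $\Lambda\tau$ is small then $F_g\geqslant1/2$, and Lemma A2 and (A2) apply; otherwise the bound is trivial. Under this Poisson law, $k$ has mean $\psi(\kappa g)$ and the sizes are independent with law $\pi_g$.

Define $g_k\in[1,8]$ by $\psi(\kappa g_k)=k$. Given $k$, replacing $\pi_g$ by $\pi_{g_k}$ costs at most
$$2k^{1/2}h(\pi_g,\pi_{g_k})\lesssim\kappa^{1/2}\sup_j|F_g(j)-F_{g_k}(j)|.$$
For $g\in[1/2,20]$, Lemma A1 bounds this by $C\tau\kappa^{-1/2}|k-\psi(\kappa g)|$, whose expectation is at most $C\tau$. For other $g$ it is at most $C\kappa^{1/2}\Lambda\tau$, and Chebyshev's inequality bounds the probability of $\kappa\leqslant k\leqslant4\kappa$ by $C/\kappa$.

On the chosen region, $\Pi_n$ is therefore within $C\tau$ in $\ell^1$ of
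$$\hat\Pi(k,\boldsymbol j)=v_k\,u(|\boldsymbol j|)\prod_{l=1}^k\pi_{g_k}(j_l),\tag{A8}$$
where $v_k$ is the probability that a Poisson variable with random mean $\psi(\kappa\gamma)$ equals $k$. Integration over $g_k\leqslant\gamma\leqslant g_k+\kappa^{-1/2}$ shows that $v_k\gtrsim1/\kappa$.

*Step 2: elimination of $V$ and $W$.* For $g\leqslant20$ we have $\pi_g(j)\asymp j^{-1-\sigma}z^j$. Let $r=\lfloor\eta\kappa\rfloor$. By Markov's inequality applied to sizes truncated at $n$, the sum of $r$ draws from $\pi_g$ exceeds $n/4$ with probability at most $C\eta$. Fix $\eta\in(0,1/2]$ so that this is at most $1/64$.

Let $\alpha$ consist of the first $r$ entries of $\boldsymbol j$. For each $k$ and each integer $m\in[n/8,n/4]$, consider the configurations in which $|\alpha|\leqslant n/4$ and the other $k-r$ entries sum to $m$. Summing (A8) over those other entries gives $c_{k,m}\nu_{k,m}(\alpha)$, where $\nu_{k,m}$ is the probability law
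$$\nu_{k,m}(\alpha)\propto u(m+|\alpha|)\,1(|\alpha|\leqslant n/4)\prod_{l=1}^r\pi_{g_k}(\alpha_l).$$

We claim that $c_{k,m}\gtrsim1/(\kappa n)$. For a small fixed $\delta>0$ and large $n$, up to $4\kappa$ draws from $\pi_{g_k}$ are all at most $\delta n$ with probability bounded below. Given this event, their expected sum is at most $C\delta^{1-\sigma}n$. Their sum is thus less than $n/16$ with probability bounded below. Now let one of the $k-r$ entries bring the total to $m$, the others having sum less than $n/16$. Different choices of that entry give disjoint events. Hence the total equals $m$ with probability at least $c\kappa n^{-1-\sigma}\gtrsim1/n$, which proves the claim.

In our encoding, any $G\in\mathscr G_n$ has the form $\tilde V_k\,\tilde u(|\boldsymbol j|)\prod_l\tilde W(j_l)$. The same summation therefore gives $c'_{k,m}\nu^G_m(\alpha)$, where $c'_{k,m}\geqslant0$ and the probability law $\nu_m^G$ does not depend on $k$. For probability laws $\nu,\nu'$ and $a,a'\geqslant0$, we have $a\|\nu-\nu'\|_1\leqslant2\|a\nu-a'\nu'\|_1$. Consequently,
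$$\frac1{\kappa n}\sum_{k,m}d(\nu_{k,m},\nu_m^G)\lesssim d(\Pi_n,G)+\tau.\tag{A9}$$

*Step 3: variation of $\pi_g$.* Let $1\leqslant g\leqslant4$, $v=\kappa g$, $\bar w=w/\kappa$ and $\mathcal D=(\pi_{2g}-\pi_g)/\bar w$. For $y\in(0,1)$ put $x=x(y)=\sum_j\bar w_j(1-y^j)$. The generating functions of the $N_i$ give
$$\sum_j\pi_g(j)(1-y^j)=\psi(vx)/\psi(v).$$
Hence
$$\frac1x\sum_j\bar w_j(1-y^j)\mathcal D(j)=\frac{\psi(vx)}{x\psi(2v)}\{b(v)-b(vx)\},\tag{A10}$$
and the first factor on the right is at least $1/4$.

Draw $J^*$ from $\bar w$, and let $Y^*$ be the maximum of $J^*$ independent uniform variables. Then $U=x(Y^*)$ is uniform, and the left side of (A10) is $x^{-1}E\{\mathcal D(J^*);U<x\}$. Hardy's inequality, applied to $E\{\mathcal D(J^*)\mid U\}$, gives
$$\sum_j\bar w_j\mathcal D(j)^2\geqslant\frac1{64}\int_0^1\{b(vx)-b(v)\}^2\,\mathrm dx\gtrsim\frac{\Omega^2}\kappa.\tag{A11}$$

*Step 4: comparison of two values of $k$.* For $k\in[\kappa,2\kappa]$, let $k'=\lfloor\psi(2\kappa g_k)\rfloor$. Concavity and the bounds on $\psi'$ show that $k\leqslant k'\leqslant2k$, that $k\mapsto k'$ is injective, and that $|g_{k'}-2g_k|\leqslant2/\kappa$.

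Put $\pi=\pi_{g_k}$, $\pi'=\pi_{g_{k'}}$ and $\ell=\log(\pi'/\pi)$. Lemma A1 gives $|\ell|\lesssim\tau$ and $|\pi'-\pi_{2g_k}|\lesssim\bar w\tau/\kappa$. Since $\Omega/\tau$ is large, (A11) yields
$$r\,\mathrm{var}_\pi(\ell)\asymp r\chi^2(\pi',\pi)\gtrsim\Omega^2.$$

Draw $\alpha,\alpha'$ independently from $\pi^{\otimes r}$, and set $X=\sum_l\{\ell(\alpha_l)-\ell(\alpha'_l)\}$. The summands are independent, centred and bounded by $C\tau\leqslant\{E(X^2)\}^{1/2}$. Thus $E(X^4)\leqslant4\{E(X^2)\}^2$, and the Paley–Zygmund inequality gives $\mathrm{pr}(|X|\geqslant c\Omega)\geqslant1/16$. With probability at least $1/32$, this event occurs together with $|\alpha|,|\alpha'|\leqslant n/4$.

On $\{|\alpha|\leqslant n/4\}$ we have $\nu_{k,m}\gtrsim\pi^{\otimes r}$, and $\log(\nu_{k',m}/\nu_{k,m})$ equals $\sum_l\ell(\alpha_l)$ plus a constant. The inequality $\min(1,|\log x|)\leqslant2|x-1|$ implies that
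$$E_\nu\min\{1,|\log(\nu'/\nu)|\}\leqslant4d(\nu,\nu').\tag{A12}$$
Applying this to two independent draws gives $d(\nu_{k,m},\nu_{k',m})\gtrsim\min(1,\Omega)$. There are at least $c\kappa n$ such pairs $(k,m)$. The triangle inequality and (A9) now give
$$\min(1,\Omega)\lesssim d(\Pi_n,G)+\tau.\qquad\square$$

### Proof of Corollary 1

The upper bounds follow from Theorem 1 and (A5). For the lower bounds, note that
$$b(u)=\frac{\sum_i(1-e^{-\zeta_iu})^2}{\psi(u)}\asymp\frac{R(u)}u$$
wherever $\psi(u)\geqslant u/2$.

In case (i), put $a=\zeta/H$ and $u_*=\min(\kappa,1/a)$. Then $b(u)\asymp Ha^2u$ on $(0,u_*]$. Comparing $b$ on $[u_*/2,u_*]$ and on $(0,cu_*]$, for small $c$, gives $\Omega^2\gtrsim H^2a^4u_*^3\asymp\Delta^2$. Moreover, $\tau/\Delta\leqslant\tau_*^{1/2}$ if the spikes are heavy, and $\tau/\Delta=\kappa^{-1/2}$ if they are light. The negative term in Theorem 2 is therefore absorbed when $\tau_*$ is small and $n_0$ is large.

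In case (ii), $b(u)\to0$ as $u\to\infty$. The minimizing $\beta$ in the definition of $\Omega_n$ is the average of $b$ on $(0,\kappa)$, so it also tends to zero. Fatou's lemma and (A5) give $\liminf_n\Omega_n^2\gtrsim\sum_ii\zeta_i$. Finally, $\tau_n\leqslant\tau_*$ and
$$\tau_n^2\leqslant\zeta_1\sum_{i,l}\min(\zeta_i,\zeta_l)\leqslant2\tau_*\sum_ii\zeta_i,$$
so the negative term is again absorbed. $\square$

### Proof of Theorem 3

By Theorem 1 and Corollary 1(i), it remains to bound $e_n$ away from zero for large $n$, uniformly in $\tau_*\leqslant\zeta\leqslant1-\epsilon$. Suppose instead that, along a sequence $n\to\infty$, the weight $\zeta$ converges in $(0,1)$ and $d(\Pi_n,G_n)\to0$ for some $G_n\in\mathscr G_n$.

Let $\mathscr C(j,i;\sigma)=(j!/i!)[x^j]\{1-(1-x)^\sigma\}^i$. Theorem 1 of Canale et al. (2017), divided by the diffuse formula, states that a partition with sizes $n_1,\ldots,n_k$ has
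$$\frac{\Pi_n}{\Phi_n}=(1-\zeta)^k+(1-\zeta)^{k-1}\sum_{l=1}^k\sum_{i=1}^{n_l}\frac{\zeta^i(\theta/\sigma+k)_{i-1}\mathscr C(n_l,i;\sigma)}{\sigma(1-\sigma)_{n_l-1}}.$$
Writing $(\theta/\sigma+k)_{i-1}$ as a moment of $\gamma_k\sim\mathrm{Ga}(\theta/\sigma+k,1)$, we obtain
$$\frac{\Pi_n}{\Phi_n}=(1-\zeta)^k+\frac{\zeta}{(1-\zeta)^{\theta/\sigma+1}}\sum_{l=1}^k\bar\varphi_k(n_l),\qquad\bar\varphi_k(j)=E\{\varphi_{\lambda\gamma_k}(j)\},\tag{A13}$$
where $\lambda=\zeta/(1-\zeta)$.

Let $p_\sigma$ be the stable density with Laplace transform $\exp(-u^\sigma)$, which is positive, bounded and real analytic on $(0,\infty)$. Put $\phi(x)=\Gamma(1-\sigma)x^{1+\sigma}p_\sigma(x)/\sigma$. Since $\mathrm{Re}\,(1-e^{\mathrm iu})^\sigma\gtrsim|u|^\sigma$ on $[-\pi,\pi]$, Fourier inversion and dominated convergence give $\varphi_t(j)-\phi(jt^{-1/\sigma})\to0$ as $t\to\infty$. The convergence is uniform for $jt^{-1/\sigma}$ in compact subsets of $(0,\infty)$. By (A3), $\varphi_t$ and hence $\phi$ are bounded. The concentration of $\gamma_k$ then gives
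$$\bar\varphi_{k+1}(j)-\phi\{j(\lambda k)^{-1/\sigma}\}\to0,\tag{A14}$$
uniformly for $\kappa\leqslant k\leqslant2\kappa$ and $n/32\leqslant j\leqslant n$.

We use a cross-ratio identity of the kind familiar from log-linear models (Diaconis & Sturmfels, 1998). All uniform draws below are integer-valued.

Draw $k$ uniformly from $[\kappa,2\kappa]$. Then draw $k-4$ sizes independently from $\bar w$, conditioned to have sum less than $n/16$. This event has probability bounded below, as in Step 2 above. Independently draw $m,m'$ uniformly from $[n/8,n/6]$ and $a_0,a_1,a'_0,a'_1$ uniformly from $[n/32,n/16]$. For $x,y\in\{0,1\}$, form a configuration $\mathcal P_{xy}$ by randomly ordering the $k-4$ sizes together with
$$a_x,\quad m-a_x,\quad a'_y,\quad m'-a'_y.$$
The cluster containing 1 takes the remaining items. Its size is the same in all four configurations and is at least $n/2$.

Without spikes, (A8) is exact and has $\pi_g=\bar w$. For $n/32\leqslant j\leqslant n$ we have $\bar w_j\asymp1/(n\kappa)$. The four added sizes take given values in given positions with probability at most $C(n\kappa)^{-4}$, and each configuration has a bounded number of eligible positions. Thus the law of each $\mathcal P_{xy}$ is at most $C\Phi_n$. By (A13) and (A14), it is also at most $C\Pi_n$.

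Every product-form law satisfies
$$G(\mathcal P_{00})G(\mathcal P_{11})=G(\mathcal P_{01})G(\mathcal P_{10}).$$
This applies to $G_n$ and to $\Phi_n$. By (A12), the corresponding cross-ratio of $\Pi_n/\Phi_n$ tends to one in probability.

By (A13), the value of $\Pi_n/\Phi_n$ at $\mathcal P_{xy}$ is proportional to $L+\mathcal A_x+\mathcal B_y$, where
$$\mathcal A_x=\bar\varphi_{k+1}(a_x)+\bar\varphi_{k+1}(m-a_x),\qquad\mathcal B_y=\bar\varphi_{k+1}(a'_y)+\bar\varphi_{k+1}(m'-a'_y),$$
and $L\geqslant0$ is common to the four configurations. The variable $L$ is bounded in probability, because $\sum_js_j\varphi_t(j)\leqslant1/t$ implies $k\sum_j\bar w_j\bar\varphi_{k+1}(j)\lesssim1$. Expanding the cross-ratio therefore gives
$$(\mathcal A_0-\mathcal A_1)(\mathcal B_0-\mathcal B_1)\to0\quad\text{in probability}.$$

On the other hand, (A14) shows that the two factors converge jointly in law. Each limit has the form
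$$\phi(t\bar a_0)+\phi\{t(\bar m-\bar a_0)\}-\phi(t\bar a_1)-\phi\{t(\bar m-\bar a_1)\},$$
where $t>0$ is independent of $(\bar a_0,\bar a_1,\bar m)$, which is uniform on a box. For fixed $t$, this analytic function vanishes identically only if $\phi$ is affine. That is impossible, since $\phi$ is positive and bounded on $(0,\infty)$ and tends to zero at the origin. Both limits are thus nonzero almost surely, a contradiction. $\square$

### Proof of Proposition 1

We may assume that $\tau$ is small, so that Lemma A1 applies and $F_\theta\geqslant1/2$. Put $\mu=\theta wF_\theta$, so that $\mu_j=W(j)z^j/j!$. Lemma A2 and (A2) give $d\{Q,\mathrm{Po}(\mu)\}\lesssim\tau$. Also $d(Q,Q_{-i})\lesssim y_i$, and $f_i(j)\lesssim1$ for $j\leqslant n$.

For $\sigma=0$, the ratio $\rho_j/\mathrm{pr}(N=n)$ is bounded for all $j\leqslant n$. By (A1), $\Pi_n$ is therefore within $C\tau$ in $\ell^1$ of the measure
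$$\frac{\rho_jF_\theta(j)\,\mathrm{Po}(\mu)(m)}{\mathrm{pr}(N=n)},\qquad j+|m|=n.$$
This is proportional to
$$\frac{W(j)}{(j-1)!}\prod_l\frac{\{W(l)/l!\}^{m_l}}{m_l!},$$
and hence to the law of $(j,m)$ under $G_n$. Normalization at most doubles the error. $\square$
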